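\documentclass[12pt,draftcls]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,cite}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stmt}[1]{\par\medskip\textbf{\textit{#1:}}}
\newcommand{\step}[1]{\par\smallskip\textbf{#1}}

\begin{document}
\title{Optimal Sensor Placement in Large Networks:\\ Cluster Sizes and Their Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intruder, uniformly distributed over $N$ points, is to be located by $M$ identical, conditionally independent binary sensors with fixed false alarm and detection probabilities $0<P_F<P_D<1$. For all sufficiently large $M$ and $N$, we determine the size of every cluster of sensors in an optimal placement to within $o((\log M)^{1/4})$, and the number of different sizes up to a constant factor. This number is governed by the rational approximations to one parameter $\theta(P_D,P_F)$. For $M\le N$ it stays bounded if and only if $\theta$ is rational, and it equals $(\log M)^{1/8+o(1)}$ for almost every $(P_D,P_F)$. We deduce a majorization law for any finite family of sensor types, valid for large $M\le N$, and an exact polynomial-time algorithm for each fixed rational $(P_D,P_F)$.
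\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{earch} theory, statistics, and communications all ask where a limited number of noisy measurements should be spent. The usual answers are first-order rules, which divide the measurements evenly among a suitable number of alternatives. Much less is known about allocations that are exactly optimal. This paper describes them in a basic detection problem and finds that they are typically uneven, for a number-theoretic reason.

We study the model of Malik, Martins, and Swami \cite{MMS}, in which $M$ binary sensors are placed on $N$ points so as to minimize the probability of mislocating an intruder. Working with $M\le N$, they show that the uniform placement is never strictly optimal for $M=N$, and that the solution does not depend on $N$ once $N>M$. They describe by majorization how the solution moves with the sensor parameters for $M\le5$, and they conjecture that optimal placements can always be chosen from one majorization chain. The general problem, a search over the $e^{\Theta(\sqrt M)}$ partitions of $M$, is left unsolved.

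We fix $0<P_F<P_D<1$ and treat all sufficiently large $M$ and $N$, including $M>N$. In an optimal placement, every occupied point carries nearly the same, explicitly given, number of sensors (Theorem 4.1). Our main result, Theorem 4.2, determines up to a constant factor how many different numbers occur. The answer depends on the rational approximations to
\[
\theta=\log\frac{1-P_F}{1-P_D}\Big/\log\frac{P_D(1-P_F)}{P_F(1-P_D)}.
\]
For $M\le N$ it is bounded when $\theta$ is rational, tends to infinity when $\theta$ is irrational, and equals $(\log M)^{1/8+o(1)}$ for almost every sensor. For irrational $\theta$ and large $M\le N$, any design with a bounded number of different cluster sizes wastes at least a constant times $M/\log M$ sensors (Theorem 4.3). For large $M\le N$, the optimal placements of any finitely many sensor types form a majorization chain, ordered primarily by Kullback--Leibler divergence (Theorem 5.1). For fixed rational $P_D$ and $P_F$, an optimal placement can be computed exactly in time polynomial in $M$ (Theorem 6.1).

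Without false alarms the problem is the whereabouts search of Tognetti \cite{Tognetti} and Kadane \cite{Kadane}. With false alarms and equal allocation, the first-order requirement of $(\log N)/D$ measurements per point, where $D$ is the divergence defined below, is known from capacity per unit cost \cite{Verdu} and sparse recovery \cite{MN}. Our second-order term has analogues in finite blocklength coding \cite{PPV,YCDP}. Those works estimate performance and do not describe exact optimizers. The idea that uneven sampling helps by breaking ties appears in the work of Moreno-Bote et al.\ \cite{MB}, who observed it numerically in a different Bernoulli selection model. Our algorithm combines Theorem 4.1 with the integer minimization method of \cite{VGZC}.

\textbf{Notation used throughout:}
\begin{itemize}
\item A placement is $\bar v=(v_1,\dots,v_N)$, where $v_j$ is the \emph{size} of point $j$, that is, its number of sensors. A point of positive size is a \emph{cluster}.
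\item $K$ is the number of clusters, $n_k$ the number of points of size $k$, and $R$ the number of different cluster sizes.
\item Random variables are bold capitals. Logarithms are natural, $x^+=\max\{x,0\}$, and $\|x\|$ is the distance from $x$ to the nearest integer.
\item Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $(P_D,P_F)$ unless stated otherwise. We write $x\asymp y$ for $cy\le x\le Cy$.
\end{itemize}

Sections II and III contain the definitions and the model. Section IV characterizes the optimal placements, Section V orders them by majorization, and Section VI gives the algorithm and examples. Section VII concludes.

\section{Technical Preliminaries}
This section defines the quantities that appear in the results.

\textit{Definition 2.1:} \textbf{(Sensor Type)} A sensor type is a pair $(p,q)=(P_D,P_F)$ with $0<q<p<1$. Its parameters are
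\[
h=\log\frac{p(1-q)}{q(1-p)},\quad \theta=\frac1h\log\frac{1-q}{1-p},\quad \mu=p-\theta,\quad D=h\mu,\quad V=h^2p(1-p).
\]
Thus $D=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}>0$. With $I(a)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$ we also have $h(\theta-q)=I(q)>0$, so $q<\theta<p$. The map $(p,q)\mapsto(h,\theta)$ is a diffeomorphism onto $(0,\infty)\times(0,1)$, with inverse
\begin{equation}\label{inv}
q=\frac{e^{h\theta}-1}{e^h-1},\qquad p=qe^{h(1-\theta)}.
\end{equation}

\textit{Definition 2.2:} \textbf{(Nominal Size and Redundancy)} For large $M$ put
\[
\ell=\log M,\qquad k_0=\frac{\ell}{D},\qquad z_*=\sqrt{\log\frac{D\ell}{2\pi V}},\qquad k_*=k_0+z_*\frac{\sqrt{Vk_0}}{D}.
\]
The nominal size is $\hat k=\max\{k_*,M/N\}$, and the redundancy is $\eps=1-k_0/\hat k$. We always have $c\sqrt{(\log\ell)/\ell}\le\eps<1$, so $\eps^{-1/2}=o(\ell^{1/4})$. For $M\le N$ we have $\eps\asymp\sqrt{(\log\ell)/\ell}$.

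\textit{Definition 2.3:} \textbf{(Arithmetic Width)} The arithmetic width is
\[
W=\max\left\{1,\ \max_{m}\ \min\Big\{\frac1{\|m\theta\|},\frac{\|m\theta\|}{\eps m^2}\Big\}\right\},
\]
where $m$ runs over the positive integers with $\|m\theta\|\ne0$. The inner minimum is at most the geometric mean $1/(m\sqrt\eps)$. Hence $W\le\eps^{-1/2}$, and only $m\le\eps^{-1/2}$ matter.

\textit{Definition 2.4:} \textbf{(Majorization)} For two placements of $M$ sensors, $\bar v\succ\bar v'$ means that, for every $i$, the $i$ largest entries of $\bar v$ sum to at least as much as the $i$ largest entries of $\bar v'$.

\section{Problem Formulation}
\subsection{Observation Model}
The intruder is uniformly distributed on $\{1,\dots,N\}$. Given its position, the sensors raise alarms independently, with probability $p$ at the intruder's point and $q$ elsewhere. A fusion center sees all the alarms and names one point. Its least probability of error under the placement $\bar v$ is $P_e(\bar v)$.

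\subsection{Scores and Likelihood Ratios}
The \emph{score} $\bS_k$ of a point of size $k\ge0$ is its number of alarms minus $\theta k$, and we put $\bL_k=e^{h\bS_k}$. Under $\PP_0$ its sensors have alarm probability $q$, and under $\PP_1$ they have alarm probability $p$. Then
\[
\PP_1(\bS_k=t)=e^{ht}\,\PP_0(\bS_k=t),\qquad \EE_0\bL_k=1,\qquad \PP_0(\bS_k>t)\le e^{-ht}.
\]
Let $\bL^{(1)},\dots,\bL^{(N)}$ be the independent likelihood ratios of the points of $\bar v$ under $\PP_0$, and let $G_k(s)=\PP_0(\bL_k\le s)$. The maximum a posteriori rule gives
\begin{equation}\label{F}
F(\bar v):=N\big(1-P_e(\bar v)\big)=\EE_0\max_j\bL^{(j)}=\int_0^\infty\Big(1-\prod_kG_k(s)^{n_k}\Big)ds .
\end{equation}
Adding a sensor cannot decrease $F$, by Jensen's inequality. Adding a point of any size increases $F$ by an amount in $[0,1]$.

\subsection{Elementary Bounds}
Separating the scores above a threshold $t\ge0$ from the others gives
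\begin{equation}\label{thr}
\sum_j\PP_1(\bS_{v_j}>t)-K^2e^{-ht}\ \le\ F(\bar v)\ \le\ e^{ht}+\sum_j\PP_1(\bS_{v_j}>t).
\end{equation}
For the lower bound, keep only the outcomes in which exactly one score exceeds $t$.

Since $q<\theta<p$, the ratio of consecutive binomial probabilities shows that there is $\rho<1$, and for each $a>0$ there is $\rho_a<1$, such that for all $k\ge0$
\begin{align}
\PP_0(\bS_k=t+1)&\le\rho\,\PP_0(\bS_k=t) &&(t\ge0),\label{geo0}\\
\PP_1(\bS_k=t-1)&\le\rho_a\PP_1(\bS_k=t) &&(t\le\mu k/(1+a)).\label{geo1}
\end{align}

Under $\PP_1$, $h\bS_k$ has mean $kD$ and variance $kV$. For $k\ge k_*-C\ell^{1/4}$ the ratio $(kD-\ell-2\log\ell)/\sqrt{kV}$ is at least $z_*-O(\ell^{-1/4})$. As $e^{-z_*^2/2}\asymp\ell^{-1/2}$, the Berry--Esseen theorem gives
\begin{equation}\label{BE}
\PP_1(h\bS_k>\ell+2\log\ell)=1-O(\ell^{-1/2})\qquad(k\ge k_*-C\ell^{1/4}).
\end{equation}

\subsection{Problem Statement}
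Describe the \emph{optimal} placements, which maximize $F(\bar v)$ over nonnegative integers $v_j$ with $\sum_jv_j=M$. The optimal values are denoted by $F^*$ and $P_e^*$.

\section{Characterization of the Optimal Solution}
The first theorem locates the cluster sizes. Its proof also develops the tools for the main result, Theorem 4.2.

\stmt{Theorem 4.1} For every sensor type there is $N_0$ such that, for all $M,N\ge N_0$, every cluster of every optimal placement has size $\hat k+O(\eps^{-1/2})$. Moreover,
\[
1-P_e^*=\min\Big\{1,\frac{M}{Nk_*}\Big\}\big(1+O(\ell^{-1/2})\big).
\]

\begin{IEEEproof}
Let $\bar v$ be optimal. We choose a small $\delta>0$ depending on the sensor type, then a small $\eta\in(0,\delta/4)$ depending on $\delta$, and then $N_0$.

\step{Case A: $M/N\le(1+\eta)k_0$.} In this case the constants $c,C$ do not depend on $\delta$ or $\eta$.

\step{Step 1: A frequent size, and the largest score.}
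We can form $\lfloor M/k\rfloor\le N$ clusters of size $k=\lceil(1+\eta)k_0\rceil$. So (\ref{thr}) with $ht=\ell$ gives $F^*\ge(1-o(1))M/((1+\eta)k_0)$.

Apply the upper bound in (\ref{thr}) to $\bar v$ with $ht=\ell-2\log\ell$. By Hoeffding's inequality, the clusters of size at most $(1-\eta)k_0$ contribute $o(M/\ell)$ in total. Hence at least $(1-o(1))M/((1+\eta)k_0)$ clusters are larger than $(1-\eta)k_0$. At least $M/\ell^2$ of these have size at most $(1+2\eta)k_0$, since otherwise more than $M$ sensors would be used. There is therefore a size $b$ with
\[
(1-\eta)k_0<b\le(1+2\eta)k_0,\qquad n_b\ge M/\ell^3 .
\]

Let $\bT$ be the largest score of $\bar v$ under $\PP_0$. Put
\[
y(t)=\sum_j\PP_0(\bS_{v_j}>t),\qquad \tau=\min\{t\ge0:y(t)\le1\}.
\]
Since $K\le M$, we have $y(\ell/h)\le1$. At $t=(1-\eta)\ell/h$, Stirling's formula gives
\begin{equation}\label{ylow}
y(t)\ge n_be^{-h(t+1)}\PP_1(t<\bS_b\le t+1)\ge M^{\eta-C\eta^2-o(1)}\ge M^{\eta/2}.
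\end{equation}
Thus $(1-\eta)\ell<h\tau\le\ell$. By (\ref{geo0}), $y(t+1)\le\rho y(t)$ for $t\ge0$. Also $\PP(\bT>t)\le y(t)$ and $\PP(\bT\le t)\le e^{-y(t)}$. Therefore
\begin{equation}\label{conc}
\PP(|\bT-\tau|>s)\le Ce^{-cs}\qquad(0\le s\le\tau).
\end{equation}

\step{Step 2: An exchange inequality.}
Consider an additional point of size $k$, independent of $\bT$, and define
\[
g(k)=\EE_0\big(\bL_k-e^{h\bT}\big)^+=\EE_1\big(1-e^{h(\bT-\bS_k)}\big)^+ .
\]
The subscript refers only to the additional point; the law of $\bT$ stays fixed. The function $g$ is nondecreasing, with values in $[0,1]$. Suppose that $r\le\ell^3$ points of $\bar v$ have sizes $k_1,\dots,k_r\ge0$, and that the integers $k_1',\dots,k_r'\ge0$ have the same sum. We claim that
\begin{equation}\label{exch}
\sum_ig(k_i')\le\sum_ig(k_i)+M^{-1/3}.
\end{equation}

Number these points $1,\dots,r$, and let $\bZ$ be the largest likelihood ratio of the other points. By (\ref{ylow}), $\PP(\bZ\le\sqrt M)\le\exp(r-M^{\eta/2})$. If $\bL,\bL'\ge0$ have mean one and $\bL,\bL',\bZ$ are independent, then
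\[
\EE\big(\min\{\bL,\bL'\}-\bZ\big)^+\le\int_0^\infty\min\{1,s^{-2}\}\,\PP(\bZ\le s)\,ds\le2M^{-1/2}.
\]
Now use the pointwise inequalities, with $i,j\le r$,
\begin{align*}
0&\le\bZ+\sum_i(\bL^{(i)}-\bZ)^+-\max\{\bZ,\bL^{(1)},\dots,\bL^{(r)}\}\le\sum_{i<j}\big(\min\{\bL^{(i)},\bL^{(j)}\}-\bZ\big)^+,\\
0&\le(\bL_k-\bZ)^+-(\bL_k-e^{h\bT})^+\le\sum_i\big(\min\{\bL_k,\bL^{(i)}\}-\bZ\big)^+ .
\end{align*}
The first also holds for the modified placement. The two placements therefore have values $\EE\bZ+\sum_ig(k_i)$ and $\EE\bZ+\sum_ig(k_i')$, up to errors $O(r^2M^{-1/2})$. Optimality of $\bar v$ proves (\ref{exch}).

\step{Step 3: Expansion of $g$.}
Let $k_\tau=\tau/\mu\in((1-\eta)k_0,k_0]$. For $|k-k_0|\le2\delta k_0$ put
\[
\eps_k=\frac{|k-k_\tau|+\sqrt\ell}{\ell}\le C\delta,\qquad
\beta(k)=\frac{e^{-kI(\theta+\tau/k)}}{\sqrt{2\pi p(1-p)k}} .
\]
With $a=\theta+\tau/k=p-\mu(k-k_\tau)/k$, we have $-(\log\beta)'(k)=\frac1{2k}+I(a)-\frac\tau kI'(a)$. Since $I(p)=I'(p)=0$ and $I''\asymp1$ near $p$,
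\begin{gather}
\beta(k)\ge c\,\ell^{-1/2}e^{-C\eps_k^2\ell},\qquad |(\log\beta)'(k)|\le C\eps_k,\label{beta}\\
-(\log\beta)'(k)\ge c\eps_k\qquad(k\ge k_\tau+\sqrt\ell).\label{betadec}
\end{gather}
If $t\in\mathbb Z-\theta k$ and $|t-\tau|\le\eps_k\ell+1$, then $\theta+t/k=p+O(\eps_k)$, and Stirling's formula gives
\begin{equation}\label{stir}
\PP_1(\bS_k=t)=\beta(k)\exp\big(O(\eps_k(1+|t-\tau|))\big).
\end{equation}

Averaging over one more sensor gives the exact identity $g(k+1)-g(k)=\EE_1\kappa(\bT-\bS_k)$, where
\[
\kappa(x)=\begin{cases}(1-q)e^{hx}-(1-p),&-\theta\le x\le0,\\ p-qe^{hx},&0\le x\le1-\theta,\\ 0,&\text{otherwise.}\end{cases}
\]
This function is continuous and nonnegative. Let $\psi$ be the continuous function of period one with $\psi(x)=x-e^{hx}/(e^h-1)$ on $[0,1]$. Using (\ref{inv}) on each of the two intervals, we find
\[
\kappa(x)=\mu+\psi(x+\theta)-\psi(x)\qquad(-\theta\le x\le1-\theta).
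\]
Define the bounded periodic function $U(x)=\EE\psi(\bT+x)$.

Given $\bT$, exactly one $t\in\mathbb Z-\theta k$ has $\bT-t\in[-\theta,1-\theta)$. When $|\bT-\tau|\le\eps_k\ell$, apply (\ref{stir}) to this $t$. By (\ref{conc}) and the smallness of $\delta$, the resulting error has mean $O(\eps_k\beta(k))$. The event $|\bT-\tau|>\eps_k\ell$ has probability at most $Ce^{-c\eps_k\ell}\le\eps_k\beta(k)$, by (\ref{beta}) and $\ell^{-1/2}\le\eps_k\le C\delta$. Hence
\[
g(k+1)-g(k)=\beta(k)\big[\mu+U(\theta k+\theta)-U(\theta k)+O(\eps_k)\big].
\]
Let $|k-k_0|\le\delta k_0$. For $|i|\le1/\eps_k\le\sqrt\ell$ we have $\eps_{k+i}\asymp\eps_k$ and $\beta(k+i)=\beta(k)(1+O(\eps_k|i|))$. The terms in $U$ telescope on summation, and we obtain
\begin{equation}\label{exp}
g(k+m)-g(k)=\beta(k)\big[\mu m+U(\theta k+\theta m)-U(\theta k)+O(\eps_km^2)\big]\qquad(|m|\le1/\eps_k).
\end{equation}
For $|m|\le\eps_k^{-1/2}$, the right side is $\beta(k)(\mu m+O(1))$.

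We also need a bound on the atoms of $\bT$. Let $t_k$ be the element of $\mathbb Z-\theta k$ in $(\tau,\tau+1]$. Since $y(\tau)\le1$ and each of its terms is at most $1/2$, we have $\PP(\bT\le\tau)\ge e^{-2}$. The $n_k$ events in which a given cluster of size $k$ has score $t_k$, and all other scores are at most $\tau$, are disjoint. So (\ref{stir}) gives
\begin{equation}\label{atom}
\PP(\bT=t_k)\ge c\,n_ke^{-h\tau}\beta(k)\qquad(|k-k_0|\le\delta k_0).
\end{equation}

\step{Step 4: Every cluster size is close to $b$.}
By (\ref{beta}) and (\ref{atom}),
\[
g(b+1)-g(b)\ge\kappa(0)\,\PP(\bT=t_b)\,\PP_1(\bS_b=t_b)\ge c\ell^{-3}\beta(b)^2\ge M^{-C\eta^2-o(1)}.
\]
By (\ref{conc}), $|h\bT-\ell|\le\delta\ell/2$ except with probability $O(M^{-c\delta})$. Hoeffding's inequality then gives $c_\delta>0$, independent of $\eta$, such that
\begin{equation}\label{ends}
g(\lfloor(1-\delta)k_0\rfloor)\le M^{-c_\delta},\qquad g(\lfloor(1+\delta)k_0\rfloor)\ge1-M^{-c_\delta}.
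\end{equation}
A cluster size $s$ with $|s-k_0|>\delta k_0$ would thus have $g(s)-g(s-1)\le M^{-c_\delta}$. For small $\eta$, moving one sensor from that cluster to one of size $b$ would violate (\ref{exch}). So every cluster size satisfies $|s-k_0|\le\delta k_0$.

Put $\lambda=\mu\beta(b)\ge M^{-C\eta^2-o(1)}$. Change the size of any one point from $s\ge0$ to $s'\ge0$, where $|s'-s|\le\ell^2$. Compensate at other points of size $b$, changing each by $\lfloor\eps_b^{-1/2}\rfloor$ sensors and the last by at most that many. Then (\ref{exch}) and (\ref{exp}) give
\begin{equation}\label{price}
g(s')-g(s)\le\lambda(s'-s)+C\lambda\big(1+\sqrt{\eps_b}\,|s'-s|\big).
\end{equation}
The choice $(s,s')=(b,0)$ yields
\begin{equation}\label{lam}
\lambda b\le1+O(\sqrt{\eps_b}).
\end{equation}

Suppose that a cluster has size $s\le k_\tau+\sqrt\ell$. The central limit theorem gives $\PP_1(\bS_s\le\tau-\sqrt\ell)\ge c$, so $g(s)\le1-c$ by (\ref{conc}). Take $s'=\lfloor(1+\delta)k_0\rfloor$ in (\ref{price}). By (\ref{ends}) and (\ref{lam}) we get $c\le C\delta+o(1)$, which is false for small $\delta$. Hence all cluster sizes, including $b$, lie in the range of (\ref{betadec}).

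For a cluster size $s$, take $s'=s\pm\lfloor\eps_s^{-1/2}\rfloor$ in (\ref{price}) and expand the left side by (\ref{exp}). This gives the second inequality in
\[
c\,|s-b|(\eps_s+\eps_b)\le\big|\log\beta(s)-\log\beta(b)\big|\le C\big(\sqrt{\eps_s}+\sqrt{\eps_b}\big),
\]
and integrating (\ref{betadec}) gives the first. Consequently every cluster size $s$ satisfies
\begin{equation}\label{loc}
s=b+O(\eps_b^{-1/2}),\qquad \eps_s\asymp\eps_b,\qquad \beta(s)\asymp\beta(b).
\end{equation}

\step{Step 5: Calculation of $b$.}
By (\ref{geo0}), (\ref{stir}) and (\ref{loc}), both $y(\tau)$ and $y(\tau-1)$ have order $Ke^{-h\tau}\beta(b)$. Since $y(\tau)\le1<y(\tau-1)$,
\begin{equation}\label{tau}
e^{h\tau}\asymp K\beta(b).
\end{equation}
As $K\asymp M/\ell$, (\ref{beta}) gives $0\le k_0-k_\tau\le C(\log\ell+\eps_b^2\ell)$. This is small compared with $b-k_\tau\asymp\eps_b\ell$, so $b-k_0\asymp\eps_b\ell$.

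Put $z=(\mu b-\tau)/\sqrt{p(1-p)b}\asymp\eps_b\sqrt\ell$. Then $b=k_\tau+z\sqrt{Vb}/D$ and $bI(\theta+\tau/b)=\frac12z^2(1+O(\eps_b))$. Therefore
\begin{equation}\label{z}
b-k_*=(z-z_*)\frac{\sqrt{Vk_0}}{D}+O(\log\ell+z^2),\qquad 2\log(\lambda b)=z_*^2-z^2\big(1+O(\eps_b)\big).
\end{equation}
If $z>2z_*$, these relations give $b>k_*$ and $\lambda b<1/2$. If $z\le2z_*$, then $z^2\eps_b=O(\sqrt{\eps_b})$ and $\log\ell+z^2=O(\eps_b^{-1/2})$. In that case (\ref{lam}) gives $z^2\ge z_*^2-O(\sqrt{\eps_b})$, so $(z_*-z)\sqrt\ell\le C\eps_b^{-1/2}$. Either way,
\[
b\ge k_*-O(\eps_b^{-1/2}).
\]
Also, by (\ref{loc}), $b=M/K+O(\eps_b^{-1/2})$, and $M/K\ge M/N$ with equality if $K=N$.

Suppose that $K<N$, so that some point is empty. From (\ref{BE}) and $\PP(h\bT>\ell+\log\ell)\le1/\ell$ we get $g(b)=1-O(\ell^{-1/2})$. Using (\ref{price}) with $(s,s')=(0,b)$, together with (\ref{ends}) and (\ref{lam}), we find $\lambda b=1+O(\sqrt{\eps_b})$. Thus $z\le2z_*$, and (\ref{z}) gives $b=k_*+O(\eps_b^{-1/2})$.

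Whether or not $K=N$, it follows that $b=\hat k+O(\eps_b^{-1/2})$. Since $b-k_0\asymp\eps_b\ell\ge\sqrt\ell$, we also have
\begin{equation}\label{epsb}
\eps\asymp\eps_b .
\end{equation}
With (\ref{loc}), this proves the assertion about sizes in Case A.

\step{Case B: $M/N>(1+\eta)k_0$.} The number $\eta$ is now fixed, and constants may depend on it. Here $\hat k=M/N$ and $\eps\asymp1$. We prove that
\begin{equation}\label{bounded}
\max_jv_j-\min_jv_j\le C .
\end{equation}
Put $\nu=(\log N)/D$. Since $M>N$, we have $M/N>(1+\eta)\nu$.

\step{Step 6: Geometric decay of errors.}
Let $\bZ=e^{h\bT'}$ be the largest likelihood ratio in any nonempty collection of at most $N$ points of arbitrary sizes. For an independent $\bL_k$ put $e_{\bZ}(k)=\EE_0\min\{\bL_k,\bZ\}$, which is nonincreasing in $k$. We claim that for each $a>0$ there are $m_0$ and $\gamma>0$, independent of $N$ and of the collection, such that
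\begin{equation}\label{decay}
e_{\bZ}(k+m_0)\le(1-\gamma)\,e_{\bZ}(k)\qquad(k\ge(1+a)\nu).
\end{equation}

We use the following observation. Suppose that finite measures $\alpha,\alpha'$ satisfy
\[
\alpha([t-A,t))\ge c\,\alpha((-\infty,t))\quad(t\le t_0),\qquad \alpha'((t,t+A])\ge c\,\alpha'((t,\infty))\quad(t\ge t_0).
\]
Then $\{x<x'\le x+2A\}$ carries at least the fraction $c^2$ of the $\alpha\times\alpha'$ mass of $\{x<x'\}$. To check this, split the latter set into the parts $x'\le t_0$, $x\ge t_0$, and $x<t_0<x'$.

The part of $e_{\bZ}(k)$ with $\bS_k<\bT'$ is such a mass, where $\alpha$ is the $\PP_1$-law of $\bS_k$ and $\alpha'$ is the law of $\bT'$. Take $t_0=\mu\nu=(\log N)/h$. The condition on $\alpha$ follows from (\ref{geo1}). For $t\ge t_0$, the expected number $y_1(t)$ of scores above $t$ in the collection is at most one. So $y_1(t)/2\le\PP(\bT'>t)\le y_1(t)$, and (\ref{geo0}) gives the condition on $\alpha'$ for a large constant $A$.

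The part with $\bT'<\bS_k$ is also such a mass, where $\alpha(dt)=e^{ht}\PP(\bT'\in dt)$ and $\alpha'$ is the $\PP_0$-law of $\bS_k$. Take $t_0=0$. The condition on $\alpha'$ follows from (\ref{geo0}). Split $\alpha$ according to the first point that attains the maximum. Each piece is the $\PP_1$-law of that point's score multiplied by a nondecreasing function, so (\ref{geo1}) gives the condition on $\alpha$.

Thus a fixed fraction of $e_{\bZ}(k)$ comes from the event $|\bS_k-\bT'|\le2A$. On this event, averaging over $m_0$ more sensors multiplies $\min\{\bL_k,\bZ\}$ by at most $e^{2Ah}\EE_0\min\{\bL_{m_0},1\}$, which is below $1/2$ for large $m_0$. Off the event it causes no increase, by Jensen's inequality. This proves (\ref{decay}).

\step{Step 7: A priori bounds.}
Define
\[
\cE=N-F=\EE_0\Big[\sum_j\bL^{(j)}-\max_j\bL^{(j)}\Big],\qquad e_j=\EE_0\min\Big\{\bL^{(j)},\max_{i\ne j}\bL^{(i)}\Big\}.
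\]
For any placement, $\cE\le\sum_je_j\le2\cE$, and $\cE-e_j$ does not depend on $v_j$. Deleting points or adding sensors cannot increase $\cE$. One sensor changes a likelihood ratio by a factor between $e^{-h}$ and $e^h$. So if every size changes by at most $m$, then $\cE$ and each $e_j$ change by a factor of at most $e^{hm}$.

Compare $\bar v$ with $\lfloor M/N\rfloor$ sensors at each point, using (\ref{thr}) with $ht=(1+\eta/2)\log N$ and Hoeffding's inequality. This gives $\cE\le N^{1-\gamma_1}$ for a constant $\gamma_1>0$. Fix $a\in(0,1)$ with $3ah/D\le\gamma_1/2$.

Fewer than $r=\lceil N/\log^2N\rceil$ points have size at most $(1+2a)\nu$. Otherwise, keep only $r$ such points, raise their sizes to $\lfloor(1+2a)\nu\rfloor$, and then lower them to $\lfloor(1-a)\nu\rfloor$. The resulting placement has $\cE\le CN^{1-\gamma_1/2}$. But (\ref{thr}) with $ht=(1-a/2)\log N$ shows that it has $F=o(r)$, and hence $\cE\ge r/2$, a contradiction.

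Return to $\bar v$ and put $e_{\rm av}=\cE/N>0$. At least $N/3$ clusters have $e_j\le4e_{\rm av}$. Given a point $i$, remove one sensor from each of $\lceil(1+a)\nu\rceil+m_0$ such clusters other than $i$. This raises $\cE$ by at most $Ce_{\rm av}\log N$. Adding all these sensors to $i$ then lowers $\cE$ by at least $\gamma e^{-h}e_i$, by (\ref{decay}). Optimality gives
\begin{equation}\label{ei}
e_i\le Ce_{\rm av}\log N\qquad\text{for all }i.
\end{equation}
Call $j$ \emph{typical} if $e_j\ge e_{\rm av}/2$ and $v_j>(1+2a)\nu$. By (\ref{ei}), $\sum_je_j\ge Ne_{\rm av}$, and the preceding paragraph, at least $cN/\log N$ points are typical.

\step{Step 8: Comparison of two points.}
For $i\ne j$, let $\bZ_{ij}$ be the largest likelihood ratio of the other points, and put $w_{ij}=\EE_0(\min\{\bL^{(i)},\bL^{(j)}\}-\bZ_{ij})^+$. Then
\[
e_j=e_{\bZ_{ij}}(v_j)+w_{ij},\qquad \sum_{j\ne i}w_{ij}\le e_i .
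\]
The inequality holds because at most one $j$ contributes at each outcome. Let $k=\max\{v_i,\lceil(1+a)\nu\rceil\}$. If $w_{ij}\le e_j/2$ and $v_j\ge k$, then iterating (\ref{decay}) gives
\begin{equation}\label{cmp}
e_j\le2e_{\bZ_{ij}}(v_j)\le Ce^{-c(v_j-k)}e_{\bZ_{ij}}(v_i)\le Ce^{-c(v_j-k)}e_i .
\end{equation}
For each $i$, (\ref{ei}) shows that only $O(\log N)$ typical points have $w_{ij}>e_j/2$. Choose any other typical $j\ne i$. If $v_i<(1+a)\nu$, then (\ref{cmp}) and (\ref{ei}) give $1\le CN^{-c}\log N$, which is false. So all sizes are at least $(1+a)\nu$.

Now move $m_0$ sensors from any point $j$ to any other point $i$. The removal raises $\cE$ by at most $e^{hm_0}e_j$, and the addition lowers it by at least $\gamma e^{-hm_0}e_i$. Hence $e_i\asymp e_j$ for all $i,j$. For each $i$, therefore, only $O(1)$ points $j$ have $w_{ij}>\min\{e_i,e_j\}/2$. For all other $j$, (\ref{cmp}) gives $|v_i-v_j|\le C$, after interchanging $i$ and $j$ if necessary. Since $N$ is large, any two points have such a $j$ in common. This proves (\ref{bounded}), and so $v_j=\hat k+O(1)$ for every $j$.

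\step{Calculation of $P_e^*$.}
In both cases, (\ref{BE}) and (\ref{thr}) give $F^*\ge K(1-O(\ell^{-1/2}))$. In Case A we have $F^*\le K+1$ and $K=(M/\hat k)(1+O(\ell^{-3/4}))\asymp M/\ell$. In Case B we have $F^*\le K=N=M/\hat k$. Dividing by $N$ completes the proof.
\end{IEEEproof}

Theorem 4.1 has no exceptional clusters: not even the sensors left over after a division can form a small one. When $M\le N$, only about $DM/\log M$ points are watched at all.

It is natural to expect next that the cluster sizes differ by at most one. However, the scores of clusters of size $k$ all lie in $\mathbb Z-\theta k$, and the last sensor of a cluster is of no use against rivals of the same size. Different sizes shift these lattices relative to one another, at the price of moving away from $\hat k$. The main result finds the balance.

\stmt{Theorem 4.2} For every sensor type there are $N_0$ and $C$ such that, for all $M,N\ge N_0$, every optimal placement has the following properties:
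\begin{itemize}
\item[(a)] any two cluster sizes differ by at most $CW$;
\item[(b)] $n_k\le CK/W$ for every $k\ge1$.
\end{itemize}
In particular, $R\asymp W$.

\begin{IEEEproof}
In Case B we have $W\asymp1$, and (\ref{bounded}) suffices. In Case A we keep the notation above and write $\beta=\beta(b)$. By (\ref{loc}) and (\ref{epsb}), every cluster size $k$ has $\beta(k)\asymp\beta$ and $\eps_k\asymp\eps\le C\delta$. By (\ref{beta}), $M^{-1/3}\le\beta\eps$.

Off the integers $\psi''\ge-C$, and at each integer $\psi'$ jumps upward by $h$. Hence $U(x)+Cx^2$ is convex, and for $d>0$
\begin{equation}\label{kink}
U(x+d)+U(x-d)-2U(x)\ge h\,\EE\big(d-\|\bT+x\|\big)^+-Cd^2 .
\end{equation}

\step{Proof of (a).} Let $k_-$ and $k_+$ be the smallest and largest cluster sizes, and let $J=k_+-k_-=O(\eps^{-1/2})$. Define
\[
\Psi(x)=\beta(k_-)\big[U(\theta k_-+x)-U(\theta k_-)\big]+\beta(k_+)\big[U(\theta k_+-x)-U(\theta k_+)\big].
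\]
Then $\Psi$ has period one, $\Psi(0)=0$, and $\Psi(x)+C\beta x^2$ is convex. By (\ref{betadec}), $\beta(k_-)-\beta(k_+)\ge c\beta\eps J$. Move $m$ sensors from a largest cluster to a smallest one. By (\ref{exch}) and (\ref{exp}), $c\beta\eps Jm+\Psi(\theta m)\le C\beta\eps m^2$. So there is a constant $c_1>0$ such that
\begin{equation}\label{Psi}
\Psi(\theta m)\le-c\beta\eps Jm\qquad(1\le m\le c_1J).
\end{equation}

If $c_1J<1$, we are done. Otherwise let $a'/m'\le\theta<a''/m''$ be consecutive Farey fractions of order $\lfloor c_1J\rfloor$. They satisfy $m',m''\le c_1J<m'+m''$ and $a''m'-a'm''=1$ \cite[Ch.~III]{HW}. Put $d'=m'\theta-a'\ge0$ and $d''=a''-m''\theta>0$, so that
\begin{equation}\label{farey}
m''d'+m'd''=1.
\end{equation}
Convexity between $-d''$ and $d'$ gives
\[
d''\Psi(d')+d'\Psi(-d'')\ge-C\beta d'd''(d'+d'').
\]
Since $\Psi(d')=\Psi(\theta m')$ and $\Psi(-d'')=\Psi(\theta m'')$, (\ref{Psi}) and (\ref{farey}) yield
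\[
\eps J\le Cd'd''(d'+d'').
\]
In particular $d'>0$. Let $d$ be the smaller of $d',d''$, and let $m$ be the corresponding denominator. By (\ref{farey}), the larger is at most $1/m$, and $d\le1/(m'+m'')\le1/2$. Therefore $d=\|m\theta\|$, $J\le Cd/(\eps m^2)$, and $J\le1/(c_1d)$. Hence $J\le CW$.

\step{Proof of (b).} Let $k\ge1$ and $n_k\ge2$. Let $1\le m\le\eps^{-1/2}$ with $d=\|m\theta\|>0$. Replace two clusters of size $k$ by clusters of sizes $k-m$ and $k+m$. The linear terms in (\ref{exp}) cancel, so (\ref{exch}) gives
\[
U(\theta k+d)+U(\theta k-d)-2U(\theta k)\le C\eps m^2 .
\]
Since $t_k+\theta k$ is an integer, (\ref{kink}) now implies
\begin{equation}\label{spread}
\PP\big(|\bT-t_k|\le d/2\big)\le C\Big(d+\frac{\eps m^2}{d}\Big).
\end{equation}
On the other hand, (\ref{atom}) and (\ref{tau}) give, for every cluster size,
\begin{equation}\label{atom2}
\PP(\bT=t_k)\ge c\,n_k/K .
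\end{equation}
If $W>1$, choose the $m$ that attains it. Then $d+\eps m^2/d\le2/W$, and (b) follows. If $W=1$ or $n_k\le1$, then (b) holds because $n_k\le K$ and $W\le K$.

Finally, (a) gives $R\le CW+1$, and (b) gives $R\ge W/C$.
\end{IEEEproof}

In the range $M\le N$ considered in \cite{MMS}, the theorem takes the following form.

\stmt{Corollary 4.1} Fix a sensor type and let $M\to\infty$ with $N\ge M$. The following hold uniformly over optimal placements.
\begin{itemize}
\item[(a)] $R$ is bounded if $\theta$ is rational, and $R\to\infty$ if $\theta$ is irrational.
\item[(b)] If $\inf_{m\ge1}m\|m\theta\|>0$, then $R\asymp(\log M/\log\log M)^{1/8}$.
\item[(c)] For Lebesgue almost every sensor type, $R=(\log M)^{1/8+o(1)}$.
\end{itemize}

\begin{IEEEproof}
Here $\eps\asymp\sqrt{(\log\ell)/\ell}\to0$. For rational $\theta$, $W$ is at most the denominator of $\theta$. For irrational $\theta$ and each fixed $m$, eventually $W\ge1/\|m\theta\|$, and these numbers are unbounded. This proves (a).

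Suppose that $d_m:=\|m\theta\|\ge cm^{-1-\xi}$ for all $m$, where $\xi\ge0$ and constants may depend on $\xi$. For $m\le\eps^{-1/2}$, a weighted geometric mean gives
\[
\min\Big\{\frac1{d_m},\frac{d_m}{\eps m^2}\Big\}\le(\eps m^2d_m^2)^{-1/4}\le C\eps^{-(1+\xi)/4}.
\]
Dirichlet's theorem provides $m\le\eps^{-1/4}$ with $d_m\le\eps^{1/4}$. For this $m$, the minimum is at least $c\eps^{(\xi-1)/4}$. Taking $\xi=0$ proves (b). By the Borel--Cantelli lemma, almost every $\theta$ satisfies the supposition for every $\xi>0$. Since (\ref{inv}) is a diffeomorphism, (c) follows.
\end{IEEEproof}

By (\ref{thr}) and (\ref{BE}), equal clusters already attain the success probability of Theorem 4.1 within its stated error. Their loss is nevertheless far larger than a rounding effect.

\stmt{Theorem 4.3} Fix a sensor type with irrational $\theta$. There is $c>0$ such that, for each integer $r\ge1$, all sufficiently large $M$ (depending on $r$), and all $N\ge M$, every placement $\bar v'$ with at most $r$ different cluster sizes satisfies
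\[
1-P_e(\bar v')\le\Big(1-\frac{c}{r^2\log M}\Big)(1-P_e^*).
\]

\begin{IEEEproof}
Let $\bar v$ be optimal. We are in Case A with $K<N$, so $\lambda b\asymp1$, and (\ref{tau}) gives $e^{h\tau}\asymp F^*/\ell$. Let $H=\prod_kG_k^{n_k}$ and $\tilde H=\prod_kG_k^{n_k'}$ be the distribution functions in (\ref{F}) for $\bar v$ and $\bar v'$.

The multiplicities $\lfloor(n_k+n_k')/2\rfloor$ use at most $N$ points and $M$ sensors, so their value is at most $F^*$. Rounding up instead adds at most $R+r+1\le\ell$ points, and gives a distribution function at most $(H\tilde H)^{1/2}$. Hence $F^*+\ell\ge\int_0^\infty(1-(H\tilde H)^{1/2})ds$, that is,
\begin{equation}\label{stab}
F^*-F(\bar v')\ge\int_0^\infty\big(H^{1/2}-\tilde H^{1/2}\big)^2ds-2\ell .
\end{equation}

Divide $(\tau,\tau+1]$ into $n=Ar$ equal intervals, where $A$ is a large integer constant. Let $\pi_i$ be the probability that $\bT$ lies in the $i$th. The only values of $\bT$ in $(\tau,\tau+1]$ are the $t_k$, which are distinct because $\theta$ is irrational. By (\ref{atom2}), $\sum_i\pi_i\ge c_2$ for a constant $c_2>0$.

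Fix $m$ with $d=\|m\theta\|\le1/n$. For large $M$ we have $\eps m^2\le d^2$. By (\ref{spread}), an interval of length $d/2$ that contains some $t_k$ with $n_k\ge2$ then has probability at most $Cd$. The $t_k$ with $n_k=1$ have total probability at most $\ell e^{-h\tau}=o(1)$. Therefore $\pi_i\le C/n$ for all $i$.

The step function $\tilde H(e^{ht})$ has at most $r$ jumps in $(\tau,\tau+1]$. Call $i$ \emph{good} if $1<i<n$ and intervals $i-1,i,i+1$ contain no jump. At most $3r+2$ indices are not good, so $\sum_{\rm good}\pi_i\ge c_2/2$ when $A$ is large. For good $i$, the function $H(e^{ht})^{1/2}$ rises by at least $\pi_i/2$ from interval $i-1$ to interval $i+1$, while $\tilde H(e^{ht})$ is constant. The squared difference thus has integral at least $\pi_i^2/(8n)$ in $t$ over these two intervals. Each interval is used at most twice. By the Cauchy--Schwarz inequality, the integral in (\ref{stab}) is at least
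\[
he^{h\tau}\sum_{\rm good}\frac{\pi_i^2}{16n}\ge he^{h\tau}\frac{c_2^2}{64n^2}\ge\frac{cF^*}{r^2\ell}.
\]
Since $F^*\asymp M/\ell$, the term $2\ell$ is negligible.
\end{IEEEproof}

Emptying one cluster of an optimal placement saves about $k_0$ sensors and lowers $F$ by at most one. Under the hypotheses of Theorem 4.3, the performance of $\bar v'$ can therefore be matched with $cM/(r^2\log M)$ fewer sensors.

\section{A Majorization Law}
We now compare different sensor types. Write $(p,q)\lhd(p',q')$ if $D<D'$, or if $D=D'$ and $V>V'$.

\stmt{Theorem 5.1} The relation $\lhd$ totally orders the sensor types. Suppose that $(p,q)\lhd(p',q')$, that $M$ is sufficiently large in terms of these two types, and that $N\ge M$. Then every optimal placement for $(p,q)$ majorizes every optimal placement for $(p',q')$. Consequently, for any finite family of types and all large $M\le N$, any choice of one optimal placement per type is a majorization chain.

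\begin{IEEEproof}
For the first assertion we show that $(D,V)$ determines the type. Put $s=\sqrt V$ and $x=\sqrt{p/(1-p)}$, so that $h=s(x+1/x)$. The identity $\EE_1[1/\bL_1]=1$ reads
\[
e^D=\frac{x^2e^{-s/x}+e^{sx}}{1+x^2}.
\]
For fixed $s$, the derivative of the right side in $x$ is
\[
\frac{2x(e^{sx}+e^{-s/x})}{(1+x^2)^2}\Big(\frac h2-\tanh\frac h2\Big)>0 .
\]
So $(D,V)$ determines $p$, then $h$, and then $q$.

Let $\bar v$ and $\bar v'$ be optimal for the two types. The difference $k_*-k_*'$ is positive. It has order $\ell$ if $D<D'$, and order $\sqrt{\ell\log\ell}$ if $D=D'$ and $V>V'$. Both exceed the error $o(\ell^{1/4})$ in Theorem 4.1, so every cluster of $\bar v$ is larger than every cluster of $\bar v'$. The ordered partial sums of $\bar v$ therefore dominate those of $\bar v'$ until they reach $M$, and they equal $M$ afterwards.
\end{IEEEproof}

For $M\le5$, \cite{MMS} reports that raising either $P_F$ or $P_D$ moves the optimal placement upward in majorization, and it shows that both statements can fail at $M=7$. The divergence $D$ is strictly decreasing in $P_F$ and strictly increasing in $P_D$. So, for any two fixed parameter values and large $M\le N$, the behavior in $P_F$ is restored and the behavior in $P_D$ is reversed.

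Conjecture 5.1 of \cite{MMS} asks for one chain that serves all sensor types at a fixed $M$. Theorem 5.1 fixes the types first, and we do not claim that it settles the conjecture as stated.

\section{Computation and Examples}
Theorem 4.1 leaves so few possible sizes that their multiplicities can be optimized exactly.

\stmt{Theorem 6.1} Fix a sensor type with rational $p$ and $q$. For all $M$ and $N$, the multiplicities $n_k$ of an optimal placement can be computed exactly in time polynomial in $M$ and $\log N$.

\begin{IEEEproof}
We use the following result of \cite{VGZC}, proved there for a wider class of functions. A convex function can be minimized over the integer points of a ball of radius $r\ge2$ in $\mathbb R^d$ using $2^{O(d^2\log d)}(\log r)^{O(1)}$ bit operations and comparisons of its values at such points.

For $N>M$ some point is always empty, so $F$ depends only on the cluster sizes. We may thus replace $N$ by $\min\{N,M+1\}$, as in \cite[Theorem 4.2]{MMS}. The integrand in (\ref{F}) is a step function with polynomially many steps, and $F$ can be evaluated exactly in polynomial time. If $\min\{M,N\}$ is below a suitable constant, there are only polynomially many placements, and we try them all.

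Otherwise, Theorem 4.1 provides a set $\mathcal K\subseteq\{0,\dots,M\}$ of $d=O(\ell^{1/4})$ integers that contains every size used by an optimal placement. It suffices to include $0$ and the integers within $\ell^{1/4}$ of $\hat k$. Let $B$ be a common denominator of $p$ and $q$. Each $F(\bar v)$ is a sum of conditional probabilities of alarm patterns, and hence a multiple of $B^{-M}$. Define $\tilde G_k$ from $G_k$ by replacing the value $0$ with $B^{-M}/2$. This changes $G_k(s)$ only for $s<1$. With $s_1=(p/q)^M$, put
\[
f(\bar x)=\int_0^{s_1}\prod_{k\in\mathcal K}\tilde G_k(s)^{x_k}ds+s_1\Big(\Big|\sum_kx_k-N\Big|+\Big|\sum_kkx_k-M\Big|+\sum_k(-x_k)^+\Big).
\]
The integrand is the exponential of a linear function of $\bar x$, so $f$ is convex on $\mathbb R^d$.

If the integer vector $\bar x$ lists the multiplicities of a placement $\bar v$, then
\[
0\le f(\bar x)-\big(s_1-F(\bar v)\big)\le B^{-M}/2,
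\]
and $f(\bar x)<s_1$ because $F\ge1$. At every other integer vector, $f\ge s_1$. Hence every integer minimizer of $f$ in the ball of radius $M+1$ about the origin is an optimal placement. At the integer points of this ball, $f$ is rational and computable in polynomial time. Since $d^2\log d=o(\log M)$, the cited algorithm needs only $M^{o(1)}$ comparisons.
\end{IEEEproof}

\stmt{Example 6.1} $\mathbf{P_D=0.9,\ P_F=0.1}$

Here $\theta=1/2$, as for every sensor with $P_D+P_F=1$. Thus $W\le2$, and for all large $M$ and $N$ the optimal cluster sizes lie in a range of bounded length.

\stmt{Example 6.2} $\mathbf{P_D=0.9,\ P_F=0.2}$

Here $\theta=\log8/\log36$, which is irrational. As $M\to\infty$ with $N\ge M$, the number of different sizes tends to infinity. Even the most frequent size is used by a vanishing fraction of the clusters.

\stmt{Example 6.3} \textbf{A quadratic irrational}

Take $\theta=(\sqrt5-1)/2$ and any $h>0$ in (\ref{inv}). The proof of Corollary 4.1 gives $R\asymp\eps^{-1/4}$ for all large $M$ and $N$. Thus $R\asymp(\log M/\log\log M)^{1/8}$ as long as $M/N\le k_*$. Beyond that, $R\asymp(1-N\log M/(DM))^{-1/4}$, which becomes bounded once there is a fixed percentage of spare sensors.

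\section{Conclusions}
For a fixed sensor type and all large $M$ and $N$, we have described the exactly optimal placements on two scales. The cluster size is set by the divergence $D$, the variance $V$, and the ratio $M/N$. The variety of sizes is set by the rational approximations to $\theta$. This description yields a majorization law for finite families of types when $M\le N$ is large, and an exact polynomial-time algorithm for each fixed rational type. The constants and the threshold $N_0$ depend on the sensor type and have not been estimated, so the structural results make no prediction for a particular small network.

\end{document}
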